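# The Deterministic Behavior of Softmax Classifiers with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the mean and the covariance of the weights of a ridge-regularized Softmax classifier trained on a mixture of concentrated random vectors, with no restriction on the number of classes. If the largest class has $m$ samples and the dimension is at most of order $m$, the error per class is $O(m^{-1/2})$ for nondegenerate classes and $O(m^{-1/4})$ in general. The constants do not depend on the number of classes, and no contractivity is assumed. The estimates are given by a system of equations that we prove to have exactly one solution. This corrects and extends the main theorem of Seddik, Louart, Couillet and Tamaazousti. When the classes are numerous, each weight vector is moreover close to an explicit affine function of the empirical mean of its own class.

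## 1 Introduction

The last layer of a neural classifier often has about as many classes as features, or more. Exact large dimensional analyses of this layer nevertheless keep the number of classes $k$ fixed while the sample size $n$ and the dimension $p$ grow.

For fixed $k$, Seddik, Louart, Couillet and Tamaazousti [SLCT21, Theorems 4.8 and B.4] model the features as concentrated random vectors. They state estimates of the mean and covariance of the weights with error $O(n^{-1/2})$. Their penalty must be large enough to make the stationarity equation a contraction. Their derivation treats the projections of the data on the weights as Gaussian, and their supplement leaves the unique solvability of the resulting equations as a conjecture.

We keep their concentration hypothesis and let $k$ be arbitrary. With $m$ the size of the largest class and $p\lesssim m$, we obtain the following.

1. An explicit system has a unique solution $(M,Q,\Sigma)$, for every $k$ and all positive penalties (Theorem 4.5).

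2. The mean $\mu_W$ and covariance $C_W$ of the weights satisfy
$$k^{-1/2}\|\mu_W-M\|+k^{-1}\|C_W-\Sigma\|_*\le C\varepsilon,$$
with $C$ **independent of $k$**. Here $\varepsilon=m^{-1/2}$ for nondegenerate classes and $\varepsilon=m^{-1/4}$ in general. The law of the test logits and the test cross-entropy are predicted at the same rate (Theorem 4.7).

3. Up to a mean squared error $O(k^{-1}+m^{-1/2})$ per class, the trained weights are affine functions of the empirical class means (Theorem 4.9).

The unknowns are matrices of unbounded size, so compactness cannot be used to show that the equations are stable. We replace it with a coupling identity that compares an approximate solution to the exact one with constants free of $k$.

Section 2 reviews earlier work and Section 3 sets up the model. The results are stated in Section 4 and discussed in Section 5. Their proofs are in the Supplementary Material.

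## 2 Related Works

For Gaussian mixtures with fixed $k$, exact asymptotics of multiclass classifiers are due to [TOS20] and, for convex losses including cross-entropy, to [LSG+21]. The latter assume that their equations have a unique solution. Matrix-valued equations of this kind are studied further, for Gaussian covariates and fixed $k$, in [CLO24, AMS25]. Dandi et al. [DSK+23] transfer the Gaussian results to mixtures whose relevant projections are assumed asymptotically Gaussian.

Without such an assumption, universality can fail [ML25]. Yaakoubi et al. [YLTL26] derive, in part heuristically, a description of the test score as a non-Gaussian projection plus Gaussian noise. The closest rigorous result is by Zhang et al. [ZLTL26]. They prove this description, and the uniqueness of its parameters, for a scalar score under a Poincaré inequality and a lower bound on the feature second-moment matrix. They allow nonsmooth penalties, which we do not, and their convergence theorem has no rate. Our system is the multiclass counterpart of theirs. Its quantitative validity for every $k$, and its unique solvability, are the contributions of this paper.

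We use the leave-one-out method of [EKBB+13], which was adapted to concentrated data in [LC20, SLCT21]. Stein-type arguments for products of independent random vectors appear in [ZLTL26, Liu26]. Our coupling is inspired by the two-copy covariance recursions used to prove convergence of message passing [Bol14, CLO24]. Theorem 4.9 is related to Owen's theorem [Owe07] that, in fixed dimension, infinitely imbalanced logistic regression sees the rare class only through its mean.

**Notation.** A vector $U\in\mathbb R^{kp}$ has blocks $u_b\in\mathbb R^p$ (also written $U_b$), and $U^\top x=(u_b^\top x)_{b\in[k]}$. A $kp\times kp$ matrix $B$ has $p\times p$ blocks $B_{bc}$ and block rows $B_b$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the Euclidean or spectral, Frobenius and nuclear norms. We write $\operatorname{lse}(z)=\log\sum_be^{z_b}$, $\sigma=\nabla\operatorname{lse}$ for the Softmax map, and $(e_a)$ for the canonical basis of $\mathbb R^k$.

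## 3 Model setting

### 3.1 The Softmax classifier

The samples $x_1,\dots,x_n\in\mathbb R^p$ fall into $k\ge2$ classes $\mathcal C_a$ of deterministic sizes $n_a$, and $a(i)$ is the class of $x_i$. Put
$$m=\max_an_a,\qquad \gamma_a=n_a/m,\qquad s_a=\frac1m\sum_{i\in\mathcal C_a}x_i .$$
With $\Lambda=\operatorname{diag}(\lambda)\otimes I_p$, the weight vector $W=(w_b)_{b\in[k]}$ minimizes
$$F(U)=\frac1m\sum_{i=1}^n\big(\operatorname{lse}(U^\top x_i)-u_{a(i)}^\top x_i\big)+\frac12\langle U,\Lambda U\rangle. \tag{1}$$
Up to the factor $m/n$, this is the loss of [SLCT21] with the exponential link and penalties $\lambda_am/n$.

### 3.2 Mixture of concentrated vectors

Let $X=[x_1,\dots,x_n]$, and fix an arbitrary $\kappa\ge1$.

**Assumption 1 (Concentration).** The $x_i$ are independent. Those in $\mathcal C_a$ have law $P_a$, with mean $\mu_a$ and covariance $C_a$. Every $\varphi$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|\varphi(X)-\mathbb E\varphi(X)|>t)\le\kappa e^{-t^2/\kappa}$.

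**Assumption 2 (Scaling).** We have $p\le\kappa m$ and, for all $a$, $\|\mu_a\|\le\kappa$ and $\kappa^{-1}\le\lambda_a\le\kappa$.

Nothing is assumed about $k$. Assumption 1 holds for any $n$ and $k$ when the $P_a$ are uniformly Lipschitz images of a standard Gaussian, as with GAN data.

Constants, including those hidden in $\lesssim$, depend only on $\kappa$. For a random variable or vector, $Y=O(t)$ means $\|Y\|_{L^q}\le C(q,\kappa)t$ for every finite $q$. These bounds can be multiplied, by Hölder's inequality, and summed over any number of terms, by Minkowski's.

## 4 Main results

Assumptions 1 and 2 are in force unless stated otherwise.

### 4.1 Concentration of the Softmax weights

When $k$ is very large, some classes contain atypical data. We neutralize them for the purposes of the analysis. Let $X_a$ be the submatrix of class $a$, and let $\mathcal K=\{X:\max_a\|X_a\|\le\kappa'\sqrt m\}$, with $\kappa'=\kappa'(\kappa)$ chosen in Section A.1. Let $\bar X$ be the Euclidean projection of $X$ onto the convex set $\mathcal K$. This projection is 1-Lipschitz and acts class by class.

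Let $\bar W$ be the minimizer of (1) for the data $\bar X$, let $H$ be the Hessian there, and let $R=H^{-1}$. With $\sigma_i=\sigma(\bar W^\top\bar x_i)$, $g_i=\sigma_i-e_{a(i)}$ and $D_i=\operatorname{diag}\sigma_i-\sigma_i\sigma_i^\top$,
$$\Lambda\bar W=-\frac1m\sum_ig_i\otimes\bar x_i,\qquad H=\Lambda+\frac1m\sum_iD_i\otimes\bar x_i\bar x_i^\top. \tag{2}$$

**Theorem 4.1 (Concentration for every $k$).**

(a) We have $W-\bar W=O(\sqrt k/m)$ and $\|H\|=O(1)$. Moreover $\bar W$ always lies in $\mathcal U=\{U:\max_b\|u_b\|\le C_0\}$, for a constant $C_0$.

(b) For $\varphi$ 1-Lipschitz on $\mathcal U$, $\varphi(\bar W)-\mathbb E\varphi(\bar W)=O(m^{-1/2})$. For $\varphi$ 1-Lipschitz in Frobenius norm, $\varphi(R)-\mathbb E\varphi(R)=O(1)$.

(c) If $\vartheta:\mathbb R^{kp}\to\mathbb R^p$ is smooth and its second derivative has operator norm at most $L$ on $\mathcal U$, then
$$\mathbb E\|\vartheta(\bar W)-\mathbb E\vartheta(\bar W)\|^2\lesssim\big(\mathbb E\|\nabla\vartheta(\bar W)\|_F^2+L^2\big)/m .$$

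### 4.2 Control of the dependence between weights and data

Fix a class $a$ and a $k\times k$ matrix $\Delta\succeq0$. For $z\in\mathbb R^k$ define $y,\pi,\xi$ by
$$y=z-\Delta\xi,\qquad \pi=\sigma(y),\qquad \xi=\pi-e_a. \tag{3}$$
The unique solution is $y=z+\Delta^{1/2}v$, where $v$ minimizes $\operatorname{lse}(y)-y_a+\|v\|^2/2$. It is smooth in $(z,\Delta)$, and
$$J:=\nabla_z\xi=D(I+\Delta D)^{-1},\qquad D=\operatorname{diag}\pi-\pi\pi^\top,\qquad 0\preceq J\preceq D .$$

**Lemma 4.2.** If $\|\Delta\|\lesssim1$, then $J_{bc}=\pi_b\mathbf 1_{b=c}-\pi_b\pi_cN_{bc}$ with $|N_{bc}|\lesssim1$. For each fixed $r$,
$$|\partial_{c_1}\cdots\partial_{c_r}\pi_b|\le C_r\prod_{c\in\{b,c_1,\dots,c_r\}}\pi_c ,$$
where each distinct index is counted once.

Put $\tau_a(B)=(\operatorname{Tr}C_aB_{bc})_{b,c\in[k]}$. This map preserves positive semidefiniteness. To a triple $(M,Q,\Sigma)$, with $M\in\mathbb R^{kp}$ and $Q,\Sigma\succeq0$, associate
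$$\Delta_a=\tau_a(Q)/m,\qquad Z^a=M^\top x+G^a,$$
where $x\sim P_a$ and $G^a\sim\mathcal N(0,\tau_a(\Sigma))$ are independent of each other and of $X$. Let $y^a,\pi^a,\xi^a,J^a$ be given by (3) at $(Z^a,\Delta_a)$, and set
$$T=\sum_a\gamma_a\mathbb E[\xi^a\otimes x],\qquad K=\sum_a\gamma_a\mathbb E[J^a]\otimes C_a,\qquad S=\sum_a\gamma_a\mathbb E[\xi^a\xi^{a\top}]\otimes C_a .$$
A prime marks the objects associated with
$$(M',Q',\Sigma')=(\mathbb E\bar W,\ \mathbb ER,\ \operatorname{Cov}\bar W).$$
We write $\zeta=\bar W-M'$. In the rest of this subsection, $\xi(\cdot)$ and $J(\cdot)$ use $\Delta'_a$, whose norm is $\lesssim1$. Errors are measured with the weights
$$\nu_b=k^{-1}+\mathbf 1_{b=a},\qquad \omega_{bc}=k^{-\#\{b,c\}} .$$
The $\nu_b$ sum to 2, whether over $b$ or over $a$.

Take $i\in\mathcal C_a$. Let $\hat W,\hat R$ be the values of $\bar W,R$ when $x_i$ is set to zero before projecting. They are independent of $x_i$. Also put
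$$R^\circ=(H-D_i\otimes\bar x_i\bar x_i^\top/m)^{-1},\quad \Delta^\circ=(\bar x_i^\top R^\circ_{bc}\bar x_i/m)_{b,c},\quad J^\circ=D_i(I+\Delta^\circ D_i)^{-1}.$$

**Proposition 4.3 (Leave one out).**

(a) $g_{ib}=O(\nu_b)$ and $\bar W-\hat W=-\hat R(g_i\otimes x_i)/m+O(1/m)$.

(b) For deterministic $B$, both $x_i^\top(B\hat R)_{bc}x_i$ and $\bar x_i^\top(BR^\circ)_{bc}\bar x_i$ equal $\tau_a(BQ')_{bc}+O(\|B_b\|_F)$.

(c) $g_{ib}=\xi_b(\hat W^\top x_i)+O(k^{-1}m^{-1/2})$ and $J^\circ_{bc}=J_{bc}(\hat W^\top x_i)+O(\omega_{bc}m^{-1/2})$.

Next, the fluctuating part $\zeta^\top x$ of the logits is nearly Gaussian. For smooth $h:\mathbb R^k\to\mathbb R$, put
$$[h]_r=\sum_{c_1,\dots,c_r}\ \sup_{U\in\mathcal U,\ \theta\in[0,1]}\big\|\partial_{c_1}\cdots\partial_{c_r}h(U^\top x+\theta G'^a)\big\|_{L^8}.$$

**Proposition 4.4 (Approximate Stein identity).** Let $\chi=\chi(x)$ satisfy $\|\chi\|_{L^8}\lesssim1$. For $t\in[0,1]$, let $Z_t=M'^\top x+t\zeta^\top x+\sqrt{1-t^2}\,G'^a$ and $\Psi=\mathbb E[\chi\,h(Z_t)\,x\mid X]$. Then
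$$\Big\|\Psi-\mathbb E\Psi-t\sum_d\mathbb E[\chi\,\partial_dh(Z_t)]\,C_a\zeta_d\Big\|_{L^2}\lesssim\frac{[h]_1+[h]_2}{\sqrt m}. \tag{4}$$
Consequently, for smooth Lipschitz $f$,
$$\big|\mathbb E[\chi f(\bar W^\top x)]-\mathbb E[\chi f(Z'^a)]\big|\lesssim\frac{[f]_2+[f]_3}{\sqrt m}. \tag{5}$$

### 4.3 Estimation of the weight statistics

**Theorem 4.5 (Existence and uniqueness).** For any $k,p,m$, any positive $\lambda_a$ and any laws $P_a$ with finite second moments, exactly one triple $(M,Q,\Sigma)$ with $Q,\Sigma\succeq0$ satisfies
$$\boxed{\ \Lambda M+T=0,\qquad Q=(\Lambda+K)^{-1},\qquad \Sigma=\tfrac1m\,QSQ.\ } \tag{6}$$

The true statistics nearly solve this system.

**Proposition 4.6.** We have $\|K'\|+\|S'\|\lesssim1$ and
$$\|\Lambda M'+T'\|\lesssim\sqrt{k/m},\quad \|(\Lambda+K')Q'-I\|_F\lesssim\sqrt k,\quad \|m\Sigma'-Q'S'Q'\|_F\lesssim\sqrt k .$$

From now on $(M,Q,\Sigma)$ is the solution of (6). Set $\varepsilon=m^{-1/2}$ if the classes are *nondegenerate*, meaning that $\gamma_aC_a\succeq\kappa^{-1}I_p$ for all $a$. Otherwise set $\varepsilon=m^{-1/4}$.

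**Theorem 4.7 (Statistics of the weights for any number of classes).** Under Assumptions 1 and 2, there are $C$ and $m_0$, depending only on $\kappa$, such that for all $m\ge m_0$ and all $k\ge2$,
$$\frac1{\sqrt k}\,\|\mathbb EW-M\|\le C\varepsilon,\qquad \frac1k\,\|\operatorname{Cov}W-\Sigma\|_*\le C\varepsilon .$$
Moreover, fix $r\ge0$. For each $I=(a,b_1,\dots,b_r)\in[k]^{r+1}$, let $f_I(z)=\psi_I(z_a,z_{b_1},\dots,z_{b_r},\operatorname{lse}z)$, where $\psi_I$ is smooth and its partial derivatives of orders 1 to 3 are bounded by 1. Then, with $x\sim P_a$ a test point,
$$\frac1{k^{r+1}}\sum_I\mathbb E\Big|\mathbb E[f_I(W^\top x)\mid X]-\mathbb Ef_I(Z^a)\Big|\le C(r,\kappa)\,\varepsilon .$$

The normalizations measure the error per class. The choice $f_I=\operatorname{lse}z-z_a$ gives the test cross-entropy. For bounded $k$, the choice $r=k$ gives the joint law of all the logits.

**Remark 4.8 (Comparison with [SLCT21]).** For bounded $k$ we have $m\asymp n$, so nondegenerate classes give the rate $n^{-1/2}$ stated there, now without contractivity. Two formulas change.

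First, in their notation our covariance is $R_1\tilde CR_1^\top/n$ rather than $R_2(\tilde C)/n$. For a scalar $K$ in their sign convention, the factor is $(1-K)^{-2}$ rather than $(1-K^2)^{-1}$.

Second, for Gaussian $P_a$, integration by parts turns our first equation into theirs, namely $M=-Q\sum_a\gamma_a\mathbb E[\xi^a]\otimes\mu_a$. In general $P_a$ cannot be replaced by a Gaussian, as found in [ML25] for two classes. The following example shows that this persists for every even $k$.

Take $p=1$ (padded with zeros if desired), $n_a=m$ and $\lambda_a=1$. Give half of the classes a law $P$ and the others its reflection. As $m\to\infty$, the weights tend to the population minimizer. By symmetry its entries are $\pm w$, where $w=2\mathbb E_P[x/(1+e^{2wx})]$. For $P=\mathcal N(1,1)$ we have $w\ne0$, so the integrand is not a quadratic polynomial. Multiply the density by $1+h$, where $h\in C_c^\infty$ is small in $C^2$ and is orthogonal in $L^2(P)$ to $1,x,x^2$ but not to the integrand. The new law is strongly log-concave, so Assumption 1 holds. It has the same mean and variance, and $w$ changes by a nonzero amount independent of $k$.

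### 4.4 The many-class regime

For large $k$, the description holds for each realization of the weights. Put
$$A_b=\Big(\lambda_bI_p+\sum_a\gamma_a\,\mathbb E[\pi^a_b]\,C_a\Big)^{-1}.$$

**Theorem 4.9 (Weights are affine in the class means).** For $m\ge m_0$,
$$\frac1k\sum_{b=1}^k\mathbb E\big\|w_b-M_b-A_b(s_b-\gamma_b\mu_b)\big\|^2\lesssim\frac1k+\frac1{\sqrt m}.$$

For nondegenerate classes and $p\asymp m$, the term $A_b(s_b-\gamma_b\mu_b)$ has norm of order one. The theorem then identifies the leading random part of the weights.

## 5 Concluding Remarks

The accuracy of (6) is governed by the number of samples per class, however many classes there are. With many classes, training extracts from the sample little more than its class means. This is consistent with the empirical success of nearest class mean rules [MVPC13].

The bounds are averaged over classes, and we do not know whether $m^{-1/2}$ also holds for degenerate classes. We treat only the exponential link. The test functions do not include the maximum of a growing number of logits. A study of top-1 accuracy for large $k$ would also call for class means that grow with $k$.

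# Supplementary Material

**Outline.** Section A proves that the true statistics nearly solve (6). Section B proves that (6) is stable and deduces Theorems 4.5, 4.7 and 4.9.

## A Derivation of the approximate equations

For $x\sim P_a$, the forms $u^\top x$ are sub-Gaussian with constant $\lesssim\|u\|$, so $\|C_a\|\lesssim1$. By [Ada15], a quadratic form with matrix $B$ in a centered concentrated vector deviates from its mean by more than $t$ with probability at most $2\exp(-c\min(t^2/\|B\|_F^2,\,t/\|B\|))$. Hence, for deterministic $B$,
$$Bx=O(\|B\|_F),\qquad x^\top Bx=\operatorname{Tr}(C_aB)+O(\|B\|_F). \tag{7}$$
By duality, any square integrable random variable $h$ satisfies
$$\|\mathbb E[hx]\|+\|\mathbb E[h(xx^\top-C_a)]\|_F\lesssim\|h\|_{L^2}. \tag{8}$$

### A.1 Proof of Theorem 4.1

**Choice of $\kappa'$.** A net argument gives $\mathbb E\|X_a\|\lesssim\sqrt m$. Choose $\kappa'\ge\sqrt{8\kappa}$ with $\mathbb E\|X_a\|\le\kappa'\sqrt m/2$. The event $\mathcal E_a=\{\|X_a\|\le\kappa'\sqrt m\}$ then fails with probability at most $\kappa e^{-\kappa'^2m/(4\kappa)}$. Thus, for every fixed $C$,
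$$e^{C\sqrt m+C\|x_i\|}\,\mathbf 1_{\mathcal E_a^c}=O(m^{-2}). \tag{9}$$
In particular, $\bar x_i-x_i=O(m^{-2})$.

**A weighted operator norm.** Let $\mathcal Q=\{q\in[0,1]^n:\sum_iq_i\log_+(kq_i)\le m\}$ and
$$\rho(X)=1+m^{-1/2}\sup_{q\in\mathcal Q}\|X\operatorname{diag}(q)^{1/2}\|.$$
We claim that $\rho(\bar X)=O(1)$. Choose $c\le1/(8\kappa)$ such that $\mathbb Ee^{c(u^\top x_i)^2}\le2$ for all unit $u$. Put $t_i=c(u^\top\bar x_i)^2$ and $\Theta_u=\sum_i\log(1+e^{t_i}/k)$.

On $\mathcal E_a$, the product $\prod_{i\in\mathcal C_a}(1+e^{t_i}/k)$ equals its value for the original data. It never exceeds $1+2^me^{c\kappa'^2m}/k$. Its mean is therefore at most $(1+2/k)^m+\kappa/k$. Independence of the classes gives $\mathbb Ee^{\Theta_u}\le e^{2m+\kappa}$.

Fenchel's inequality gives $qt\le q\log_+(kq)+\log(1+e^t/k)$ for $q\in[0,1]$. So $\sum_iq_it_i\le m+\Theta_u$ on $\mathcal Q$. Taking the maximum over a $1/4$-net of the sphere, of size at most $9^p$, yields $\mathbb E\rho(\bar X)^2\lesssim1$. Since $\rho(\bar X)$ is $m^{-1/2}$-Lipschitz in $X$, the claim follows.

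**Deterministic bounds.** In this step and the next, $X$ is a fixed matrix, and $W,\sigma_i,g_i,D_i,H$ are computed from it. Stationarity reads
$$\lambda_bw_b=s_b-\frac1m\sum_i\sigma_{ib}x_i .$$
Summing over $b$ gives $\sum_b\lambda_bw_b=0$. By Jensen's inequality,
$$\lambda^\top z=0\quad\Longrightarrow\quad\sum_be^{z_b}\ge k/\kappa^2\quad\Longrightarrow\quad\sigma_b(z)\le\kappa^2e^{z_b}/k. \tag{10}$$
For such $z$,
$$\sigma_bz_b\ge\sigma_b\log(k\sigma_b/\kappa^2)\ge\tfrac12\sigma_b\big(1+\log_+(k\sigma_b)\big)-C/k .$$
Take the inner product of the stationarity equation with $w_b$ and use $n\le km$:
$$\lambda_b\|w_b\|^2+\frac1{2m}\sum_i\sigma_{ib}\big(1+\log_+(k\sigma_{ib})\big)\le\|s_b\|\,\|w_b\|+C. \tag{11}$$
Thus $\|w_b\|\lesssim1+\|s_b\|$ for every $X$.

If $X\in\mathcal K$, then $\|s_b\|\le\kappa'$, so a constant multiple of $(\sigma_{ib})_i$ belongs to $\mathcal Q$. Therefore
$$\|w_b\|\lesssim1,\qquad \sum_i\sigma_{ib}\lesssim m,\qquad \Big\|\frac1m\sum_i\sigma_{ib}x_ix_i^\top\Big\|\lesssim\rho^2. \tag{12}$$
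Since $D_i\preceq\operatorname{diag}\sigma_i$, we also have $\|H\|\lesssim\rho^2$.

**Derivatives on $\mathcal K$.** Differentiating the stationarity equation gives
$$H\,dW=-\frac1m\sum_i\big[g_i\otimes dx_i+(D_iW^\top dx_i)\otimes x_i\big].$$
Test this against a unit vector $U$. By Cauchy–Schwarz and (12), the two sums are bounded respectively by
$$\Big(\sum_{i,b}|g_{ib}|\|u_b\|^2\Big)^{1/2}\Big(\sum_{i,b}|g_{ib}|\|dx_i\|^2\Big)^{1/2}\lesssim\sqrt m\,\|dX\|_F,$$
$$\Big(\sum_{i,b}\sigma_{ib}(u_b^\top x_i)^2\Big)^{1/2}\Big(\sum_{i,b}\sigma_{ib}(w_b^\top dx_i)^2\Big)^{1/2}\lesssim\rho\sqrt m\,\|dX\|_F .$$
So $\|dW\|\lesssim\rho\,m^{-1/2}\|dX\|_F$.

Write $H=\Lambda+YY^\top$, where $Y$ has columns $\sqrt{\sigma_{ib}/m}\,(e_b-\sigma_i)\otimes x_i$. Then $\|Y\|\lesssim\rho$. Regard $H$ as a function of $(X,W)$, and put $dz_i=dW^\top x_i+W^\top dx_i$. We have
$$dH=Y\operatorname{diag}\big(dz_{ib}-\sigma_i^\top dz_i\big)Y^\top+\dot YY^\top+Y\dot Y^\top,$$
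where $\dot Y$ is $Y$ with $dx_i$ in place of $x_i$. Since $\|x_i\|^2\lesssim m$, the matrix $Y\operatorname{diag}(\cdots)$ has squared Frobenius norm $\lesssim\sum_{i,b}\sigma_{ib}\,dz_{ib}^2$. Also $\|\dot Y\|_F\le\|dX\|_F$. By (12),
$$\|dH\|_F\lesssim\rho^2\big(\sqrt m\,\|dW\|+\|dX\|_F\big). \tag{13}$$

**Proof of (a).** Only the bound on $W-\bar W$ remains. By strong convexity, $\|W-\bar W\|\le\kappa\|\nabla F(\bar W)\|$. By (2), block $b$ of this gradient is $m^{-1}$ times a sum over $i$ of differences between the contributions of $x_i$ and $\bar x_i$. Each difference vanishes on $\mathcal E_{a(i)}$. By (10), it is always at most $\nu_be^{C\sqrt m+C\|x_i\|}$. So each block is $O(1/m)$, by (9).

**Proof of (b).** Let $\mathcal A$ be a closed set with $\mathbb P(X\in\mathcal A)\ge1/4$, and let $X^{\mathcal A}$ be a point of $\mathcal A$ nearest to $X$. The distance to $\mathcal A$ is 1-Lipschitz and vanishes with probability at least $1/4$, so it is $O(1)$. Integrate the derivative bounds along the segment joining the projections of $X$ and $X^{\mathcal A}$:
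$$\bar W(X)-\bar W(X^{\mathcal A})=O(m^{-1/2}),\qquad \|R(X)-R(X^{\mathcal A})\|_F=O(1).$$
Now take for $\mathcal A$ the set where the observable is at most its median, and then the set where it is at least its median.

**Proof of (c).** Let $\varphi=v^\top\vartheta$. Intersect each of the two median sets with $\{\|\nabla\varphi(\bar W)\|\le4\mathbb E\|\nabla\varphi(\bar W)\|\}$. Each intersection has probability at least $1/4$. Taylor's formula at $\bar W(X^{\mathcal A})$ gives
$$\operatorname{Var}\varphi(\bar W)\lesssim m^{-1}\mathbb E\|\nabla\varphi(\bar W)\|^2+m^{-2}L^2\|v\|^2 .$$
Average over $v\sim\mathcal N(0,I_p)$ and use $p\lesssim m$. ∎

### A.2 Proof of Lemma 4.2

Let $\Gamma=\Delta(I+D\Delta)^{-1}$, so that $0\preceq\Gamma\preceq\Delta$ and $J=D-D\Gamma D$. Since $De_b=\pi_b(e_b-\pi)$, the first claim holds with $N_{bc}=1+(e_b-\pi)^\top\Gamma(e_c-\pi)$.

Call an expression *admissible* if it is built from constants and entries of $I$, $\pi$ and $\Gamma$ by sums, products and averages $v\mapsto\sum_d\pi_dv_d$. It is bounded in terms of its length, uniformly in $k$. The entries of $N$ are admissible, and
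$$\partial_c\pi_b=\pi_c(\mathbf 1_{b=c}-\pi_bN_{bc}),\qquad \sum_dv_d\,\partial_c\pi_d=\pi_c\Big(v_c-\sum_d\pi_dN_{dc}v_d\Big),\qquad \partial_c\Gamma=-\Gamma(\partial_cD)\Gamma .$$
Hence $\partial_c$ maps an admissible expression to $\pi_c$ times an admissible one. For any set $E\subset[k]$, it therefore maps $\prod_{b\in E}\pi_b$ times an admissible expression to $\prod_{b\in E\cup\{c\}}\pi_b$ times another. Induction on $r$ concludes. ∎

Since $\|\Delta\xi\|\lesssim1$, we have $\pi_b(z)\asymp\sigma_b(z)\le k^{-1}\exp(z_b-k^{-1}\sum_cz_c)$. The coordinates of $G'^a$ have bounded variance, by Theorem 4.1(a). So $\pi_b=O(1/k)$ at every argument occurring in $[\cdot]_r$. Summing the bounds of the lemma gives, for $1\le r\le3$,
$$[\xi_b]_r\lesssim1/k,\qquad [J_{bc}]_r\lesssim\omega_{bc},\qquad [\xi_b\xi_c]_r\lesssim\nu_b\nu_c. \tag{14}$$

### A.3 Proof of Proposition 4.3

We first dispose of $\mathcal E_a^c$. The derivative bound gives $\bar W-\hat W=O(1)$. The quadratic forms in (b) are $\lesssim(\|x_i\|^2+m)\|B_b\|_F$. The probabilities $\sigma_{ib}$ and $\pi_b(\hat W^\top x_i)$ are at most $e^{C\sqrt m+C\|x_i\|}/k$, and the formula for $J$ in Lemma 4.2 also applies to $J^\circ$. By (9), all the claims hold on $\mathcal E_a^c$.

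We now work on $\mathcal E_a$. There $\bar x_i=x_i$, and $\hat W$ minimizes the objective $\hat F$ obtained by deleting sample $i$ from $\bar X$.

**(a)** We have $\nabla\hat F(\bar W)=-g_i\otimes x_i/m$. Hence $\bar W-\hat W$ and $d:=-\hat R(g_i\otimes x_i)/m$ both have norm at most $Cm^{-1/2}$. On the ball $\mathcal B$ of this radius around $\hat W$, all training logits move by a bounded amount. All Softmax probabilities therefore change by bounded factors. Independence and (10) give $\sigma_b(\hat W^\top x_i)=O(1/k)$, so $g_{ib}=O(\nu_b)$.

Let $\hat x_j$ and $\hat\sigma_j$ be the projected data and the probabilities of the leave-one-out problem. Its value of $\rho$ is also $O(1)$. Define
$$|U|_r^r=\frac1m\sum_{j\ne i}\sum_b\hat\sigma_{jb}\,|u_b^\top\hat x_j|^r .$$
By (12), $|U|_2\lesssim\rho\|U\|$ and $|U|_4\lesssim\rho\,m^{1/4}\|U\|$. The third derivative of $\operatorname{lse}$ is a third central moment under $\sigma$. Hölder's inequality thus gives, on $\mathcal B$,
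$$\|\nabla^3\hat F[U,V,\cdot\,]\|\lesssim\rho\,|U|_4\,|V|_4. \tag{15}$$

Let $V^c=\hat R(e_c\otimes x_i)$. Conditionally on the other samples, each $L^q$ norm of $|V^c|_4^4$ is at most a constant times
$$\frac1m\sum_{j,b}\hat\sigma_{jb}\|\hat R_{cb}\hat x_j\|^4\lesssim m\rho^2\sum_b\|\hat R_{cb}\|_F^2\lesssim\rho^2m^2 .$$
So $|V^c|_4=O(\sqrt m)$, and $|d|_4\le m^{-1}\sum_c|g_{ic}||V^c|_4=O(m^{-1/2})$. By (15), $\nabla\hat F(\hat W+d)=\nabla\hat F(\bar W)+O(1/m)$. Strong convexity proves (a). It also follows that $|\bar W-\hat W|_4=O(m^{-1/2})$.

**(b)** We have $R^\circ-\hat R=R^\circ\big(\nabla^2\hat F(\hat W)-\nabla^2\hat F(\bar W)\big)\hat R$. Apply (15) and (13), whose proof remains valid on $\mathcal B$:
$$(R^\circ-\hat R)(e_c\otimes x_i)=O(1),\qquad \|R^\circ-\hat R\|_F=O(1).$$
Since $B_b^\top x_i=O(\|B_b\|_F)$, the two forms in (b) differ by $O(\|B_b\|_F)$. By (7), the first is $\tau_a(B\hat R)_{bc}+O(\|B_b\|_F)$.

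The map $R\mapsto\tau_a(BR)_{bc}$ is $C\|B_b\|_F$-Lipschitz in Frobenius norm, and $\|R-R^\circ\|_F\lesssim\|D_i\|_F\le1$. So we may replace $\hat R$ by $R$, and then by $Q'$, using Theorem 4.1(b).

**(c)** Put $u=(\bar W-\hat W)^\top x_i+\Delta_a'g_i$. Then $\|u\|_\infty\lesssim1$. By (a), and by (b) with $B=I$, each $u_c$ is $O(m^{-1/2})$. By the definition (3),
$$g_i=\xi(\hat W^\top x_i+u),\qquad \tilde J:=D_i(I+\Delta'_aD_i)^{-1}=J(\hat W^\top x_i+u).$$
Along the segment from $\hat W^\top x_i$ to $\hat W^\top x_i+u$, we have $\pi_b\lesssim\sigma_b(\hat W^\top x_i)=O(1/k)$. Lemma 4.2 therefore removes $u$ with the stated errors.

Finally, $J^\circ-\tilde J=J^\circ(\Delta_a'-\Delta^\circ)\tilde J$. The outer factors have entries $O(\omega_{bc})$, and the middle one has entries $O(m^{-1/2})$ by (b). So the product has entries $O(k^{-2}m^{-1/2})$. ∎

### A.4 Proof of Proposition 4.4

View $\Psi$ and $\phi_d=\mathbb E[\chi\,\partial_dh(Z_t)\mid X]$ as functions of $\bar W\in\mathcal U$. Note that $M'+t\zeta\in\mathcal U$. The function $\phi_d$ is $C[\partial_dh]_1$-Lipschitz, so $\phi_d-\mathbb E\phi_d=O([\partial_dh]_1/\sqrt m)$.

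Let $\vartheta(U)=\Psi(U)-t\sum_d\mathbb E[\phi_d]\,C_au_d$. Block $d$ of its Jacobian at $\bar W$ is
$$t\,\mathbb E[\chi\,\partial_dh(Z_t)(xx^\top-C_a)\mid X]+t(\phi_d-\mathbb E\phi_d)\,C_a .$$
By (8) and $\|C_a\|_F\lesssim\sqrt m$, this block has Frobenius norm $O([\partial_dh]_0+[\partial_dh]_1)$. Summing over $d$ gives $\|\nabla\vartheta(\bar W)\|_F=O([h]_1+[h]_2)$. By (8) and Hölder's inequality, the second derivative of $\vartheta$ has norm $\lesssim[h]_2$ on $\mathcal U$. Theorem 4.1(c) now gives (4).

For $t<1$, Gaussian integration by parts yields
$$\frac d{dt}\mathbb E[\chi f(Z_t)]=\sum_c\Big(\mathbb E[\chi\,\partial_cf(Z_t)\,\zeta_c^\top x]-t\sum_d\mathbb E[\chi\,\partial_c\partial_df(Z_t)]\ \mathbb E[\zeta_c^\top C_a\zeta_d]\Big).$$
Apply (4) with $h=\partial_cf$, using $\mathbb E\zeta_c=0$ and $\|\zeta_c\|\lesssim1$. Summing over $c$ and integrating in $t$ gives (5). ∎

### A.5 Proof of Proposition 4.6

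The norm bounds follow from $J\preceq\operatorname{diag}\pi$, from $\xi\xi^\top\preceq2\operatorname{diag}\pi+2e_ae_a^\top$, and from $\mathbb E\pi'^a_b\lesssim1/k$.

Fix $i\in\mathcal C_a$. The pair $(\hat W,x_i)$ has the law of $(\hat W,x)$, with $x$ a fresh sample. Replacing $\hat W$ by $\bar W$ in $\mathbb E_x[\chi f(\hat W^\top x)]$ costs $O([f]_1/\sqrt m)$. Combine this with Proposition 4.3(c), (5) and (14), for $\chi=1$ and for $\chi=v^\top x$ with $\|v\|=1$:
$$\begin{aligned}
\mathbb E[g_{ib}x_i]&=\mathbb E[\xi'^a_bx]+O(k^{-1}m^{-1/2}),\\
\mathbb EJ^\circ_{bc}&=\mathbb EJ'^a_{bc}+O(\omega_{bc}m^{-1/2}),\\
\mathbb E[g_{ib}g_{ic}]&=\mathbb E[\xi'^a_b\xi'^a_c]+O(\nu_b\nu_cm^{-1/2}).
\end{aligned} \tag{16}$$
The first line also holds without the factors $x_i$ and $x$.

**The mean.** Take expectations in (2). By (9) and (16), each block of $\Lambda M'+T'$ has norm $\lesssim m^{-1/2}$.

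**The resolvent.** Let $\|B\|_F=1$ and $\beta_b=\|B_b\|_F$. Then $\sum_b\beta_b\le\sqrt k$ and $|\tau_a(BQ')_{bc}|\lesssim\sqrt m\,\beta_b$. The identity $RH=I$ and Woodbury's formula give
$$\operatorname{Tr}B=\operatorname{Tr}(BR\Lambda)+\frac1m\sum_i\sum_{b,c}J^\circ_{cb}\ \bar x_i^\top(BR^\circ)_{bc}\bar x_i,$$
where $J^\circ$ and $R^\circ$ depend on $i$. By Proposition 4.3(b) and (16), each summand has mean $\mathbb E[J'^a_{cb}]\,\tau_a(BQ')_{bc}+O(\omega_{bc}\beta_b)$. Since $\sum_c\omega_{bc}\le2/k$ and $n\le km$,
$$\operatorname{Tr}B=\operatorname{Tr}\big(BQ'(\Lambda+K')\big)+O(\sqrt k).$$
Taking the supremum over $B$ and transposing proves the second bound.

**The covariance.** Call an error *negligible* if it is $O(m^{-1}\sum_b\nu_b\beta_b)$. Summed over all samples, such errors total $O(\sqrt k)$. By (2) and (9),
$$m\,\mathbb E\langle\Lambda\zeta,B\zeta\rangle=-\sum_i\mathbb E\langle g_i\otimes x_i,B\zeta\rangle+O(\sqrt k).$$
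Split $\zeta=(\bar W-\hat W)+\hat\zeta$, with $\hat\zeta=\hat W-M'$. By Proposition 4.3(a,b) and (16), up to negligible errors,
$$\mathbb E\langle g_i\otimes x_i,B(\bar W-\hat W)\rangle=-\frac1m\sum_{b,c}\mathbb E[\xi'^a_b\xi'^a_c]\,\tau_a(BQ')_{bc}.$$
These terms sum over $i$ to $-\operatorname{Tr}(BQ'S')$.

The remaining term is $\sum_b\mathbb E[g_{ib}\,x_i^\top B_b\hat\zeta]$. By Theorem 4.1(b) applied to each row of $B_b$, and since $\bar W-\hat W=O(m^{-1/2})$, both $B_b\zeta$ and $B_b\hat\zeta$ are $O(\beta_b/\sqrt m)$. By independence, so is $x_i^\top B_b\hat\zeta$. Let $\Psi_b(U)=\mathbb E_x[\xi_b(U^\top x)\,x]$, whose norm is $\lesssim\nu_b$ on $\mathcal U$. Each of the following replacements has negligible cost.

1. Replace $g_{ib}$ by $\xi_b(\hat W^\top x_i)$, using Proposition 4.3(c). Integrating out $x_i$ leaves $\sum_b\mathbb E[\Psi_b(\hat W)^\top B_b\hat\zeta]$.

2. Replace $\hat\zeta$ by $\zeta$. The vector $U=B_b^\top\Psi_b(\hat W)$ depends only on the other samples, so Proposition 4.3(a) gives
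$$\langle U,\bar W-\hat W\rangle=-\frac1m\sum_cg_{ic}(\hat RU)_c^\top x_i+O(\nu_b\beta_b/m)=O(\nu_b\beta_b/m).$$

3. Replace $\Psi_b(\hat W)$ by $\Psi_b(\bar W)$. They differ by $O(k^{-1}m^{-1/2})$.

4. Replace $\Psi_b(\bar W)$ by its mean plus $\sum_d\mathbb E[J'^a_{bd}]\,C_a\zeta_d$. By (4) at $t=1$, (5) and (14), the difference has $L^2$ norm $\lesssim k^{-1}m^{-1/2}$.

Since $\mathbb E\zeta=0$, the resulting terms sum over $i$ to $m\,\mathbb E\langle K'\zeta,B\zeta\rangle$. We have proved
$$\|m\Sigma'(\Lambda+K')-Q'S'\|_F\lesssim\sqrt k .$$
Multiply on the right by $Q'$. The resolvent bound and $\|m\Sigma'\|\lesssim1$ give the last claim. ∎

## B Stability of the equations

### B.1 A coupling identity

Consider two triples, indexed by $\alpha=1,2$, of which the second solves (6). Write $\delta$ for the first value minus the second. Let $(\zeta_1,\eta_1)$ be any centered, jointly Gaussian pair with covariances $\Sigma_1$ and $S_1/m$. Put
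$$v=\zeta_1-Q_1\eta_1,\qquad \tilde v=(\Lambda+K_1)\zeta_1-\eta_1 .$$

**Lemma B.1.** There are a vector $\eta_2$, with $\zeta_2=Q_2\eta_2\sim\mathcal N(0,\Sigma_2)$, and couplings of $Z_1^a$ and $Z_2^a$ using the same $x$, such that
$$\mathbb E(\delta G^a_b)^2=\mathbb E[\delta\zeta_b^\top C_a\delta\zeta_b],\qquad \mathbb E\|\delta\eta\|^2=\frac1m\sum_a\gamma_a\operatorname{Tr}(C_a)\,\mathbb E\|\delta\pi^a\|^2,$$
and
$$\mathcal D+\langle\delta M,\Lambda\delta M\rangle+\mathbb E\langle\delta\zeta,\Lambda\delta\zeta\rangle=\langle\Lambda M_1+T_1,\delta M\rangle+\mathbb E\langle\tilde v,\delta\zeta\rangle+\mathbb E\langle v,\delta\eta\rangle. \tag{17}$$
Here $\mathcal D=\sum_a\gamma_a\mathbb E\langle\delta\pi^a,\delta\log\pi^a\rangle\ge\sum_a\gamma_a\mathbb E\|\delta\pi^a\|^2$.

*Proof.* The cross-covariances compatible with the marginals $\Sigma_1,\Sigma_2$ form a nonempty compact convex set. Given one, realized by a pair $(\zeta_1,\zeta_2)$, let $(G_1^a,G_2^a)$ be jointly Gaussian and independent of $x$, with
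$$\mathbb E[G^a_{\alpha,b}G^a_{\beta,c}]=\mathbb E[\zeta_{\alpha,b}^\top C_a\zeta_{\beta,c}].$$
This couples $\xi_1^a$ and $\xi_2^a$. Let $(\eta_1,\eta_2)$ be centered Gaussian with
$$\mathbb E[\eta_\alpha\eta_\beta^\top]=\frac1m\sum_a\gamma_a\mathbb E[\xi_\alpha^a\xi_\beta^{a\top}]\otimes C_a .$$
Draw a new $\zeta_1$ from its prescribed conditional law given $\eta_1$, and set $\zeta_2=Q_2\eta_2$. The new pair again has marginal covariances $\Sigma_1,\Sigma_2$. Its cross-covariance is a continuous function of the old one. Brouwer's theorem gives a fixed point, which we use from now on.

Recall that $y^a_\beta=M_\beta^\top x+G_\beta^a-\Delta_{\beta,a}\xi_\beta^a$. Gaussian integration by parts in the middle term gives
$$\sum_a\gamma_a\mathbb E\langle\xi^a_\alpha,y^a_\beta\rangle=\langle T_\alpha,M_\beta\rangle+\mathbb E\langle K_\alpha\zeta_\alpha,\zeta_\beta\rangle-\mathbb E\langle\eta_\alpha,Q_\beta\eta_\beta\rangle. \tag{18}$$
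Sum over $\alpha,\beta$ with signs $(-1)^{\alpha+\beta}$. The left side becomes $\mathcal D$, because $\delta y^a-\delta\log\pi^a$ is a multiple of $\mathbf 1$ and $\delta\xi^a=\delta\pi^a\perp\mathbf 1$. On the right, substitute
$$\delta T=\Lambda M_1+T_1-\Lambda\delta M,\qquad \delta(K\zeta)=\delta\eta-\Lambda\delta\zeta+\tilde v,\qquad \delta(Q\eta)=\delta\zeta-v .$$
The two terms $\mathbb E\langle\delta\eta,\delta\zeta\rangle$ cancel, which leaves (17). ∎

### B.2 Proof of Theorem 4.5

The map $(M,Q,\Sigma)\mapsto(-\Lambda^{-1}T,\ (\Lambda+K)^{-1},\ QSQ/m)$ sends the closed convex set $\{0\preceq Q\preceq\Lambda^{-1},\ \Sigma\succeq0\}$ continuously into itself. Its image is bounded, because $\|\xi\|\le\sqrt2$. Brouwer's theorem gives a solution.

Given two solutions, apply Lemma B.1 with $\zeta_1=Q_1\eta_1$. The right side of (17) vanishes. Thus $M_1=M_2$, $\Sigma_1=\Sigma_2$, and $\pi_1^a=\pi_2^a$ almost surely. Both solutions therefore have the same matrix $D$ in
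$$J=D^{1/2}(I+D^{1/2}\Delta D^{1/2})^{-1}D^{1/2}.$$
We finish with the scaling argument of [Yat95]. Let $t\ge1$ be minimal with $Q_1\preceq tQ_2$. Then $\Delta_{1,a}\preceq t\Delta_{2,a}$, so $K_1\succeq K_2/t$. If $t>1$, then $Q_1^{-1}\succeq\Lambda+K_2/t\succ Q_2^{-1}/t$, which contradicts minimality. So $Q_1\preceq Q_2$, and equality follows by symmetry. ∎

### B.3 Proof of Theorem 4.7

**Square roots.** Put $\tilde\Sigma=Q'S'Q'/m$. We claim that
$$\|\Sigma'^{1/2}-\tilde\Sigma^{1/2}\|_F^2\lesssim k\varepsilon^2. \tag{19}$$
The Powers–Størmer inequality [PS70] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. By Proposition 4.6,
$$\|\Sigma'-\tilde\Sigma\|_*\lesssim\sqrt{kp}\,\sqrt k/m\lesssim k/\sqrt m. \tag{20}$$
This proves (19) with $\varepsilon=m^{-1/4}$.

Now suppose that the classes are nondegenerate. The stochastic matrix $\Pi'=(\mathbb E\pi'^a_b)_{a,b}$ has entries $\asymp1/k$. For the lower bound, use Jensen's inequality and $\mathbb E[1/\pi'^a_b]\lesssim\sum_c\mathbb Ee^{Z'^a_c-Z'^a_b}\lesssim k$. So $\Pi'$ contracts $\operatorname{osc}u=\max u-\min u$ by a factor $1-c$.

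For $f=u-\Pi'u$ we have $\Pi'u=\Pi'f+\Pi'(\Pi'u)$. Hence $\operatorname{osc}(\Pi'u)\lesssim\|\Pi'f\|_\infty\lesssim\|f\|/\sqrt k$, and
$$\operatorname{dist}(u,\mathbb R\mathbf 1)^2\lesssim\|f\|^2\le\sum_a\mathbb E(u^\top\xi'^a)^2 .$$
Nondegeneracy then gives $\langle U,S'U\rangle\gtrsim\operatorname{dist}(U,\mathbf 1\otimes\mathbb R^p)^2$.

Next, $Q'\succeq(\mathbb E\|H\|)^{-1}I\succeq cI$. Also $Q'(\lambda\otimes u)=\mathbf 1\otimes u$, because $D_i\mathbf 1=0$. Thus $\Sigma'$ and $\tilde\Sigma$ both vanish on $\lambda\otimes\mathbb R^p$, and $\tilde\Sigma\succeq(c/m)I$ on its orthogonal complement.

On that complement, use $\|A^{1/2}-B^{1/2}\|_F\le\lambda_{\min}(A)^{-1/2}\|A-B\|_F$, which follows by pairing eigenvectors of $A$ with those of $B$. Together with Proposition 4.6, this proves (19) with $\varepsilon=m^{-1/2}$.

**Mean and covariance.** Apply Lemma B.1 with the primed triple as the first one. Take $\zeta_1=\Sigma'^{1/2}N$ and $\eta_1=Q'^{-1}\tilde\Sigma^{1/2}N$, with $N$ standard Gaussian. By (19), $\mathbb E\|v\|^2\lesssim k\varepsilon^2$. Since
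$$\tilde v=\big((\Lambda+K')Q'-I\big)\eta_1+(\Lambda+K')v,$$
Proposition 4.6 gives $\mathbb E\|\tilde v\|^2\lesssim k\varepsilon^2$ as well. Finally, $\mathbb E\|\delta\eta\|^2\lesssim\mathcal D$. Cauchy–Schwarz in (17) yields
$$\mathcal D+\|M'-M\|^2+\mathbb E\|\delta\zeta\|^2\lesssim k\varepsilon^2. \tag{21}$$
Centered random vectors satisfy $\|\operatorname{Cov}U-\operatorname{Cov}V\|_*\le\|U-V\|_{L^2}(\|U\|_{L^2}+\|V\|_{L^2})$. Hence $\|\Sigma'-\Sigma\|_*\lesssim k\varepsilon$. Theorem 4.1(a) transfers both estimates from $\bar W$ to $W$.

**Bounds on the solution.** Since $\mathbf 1^\top\xi=0$ and $J\mathbf 1=0$, system (6) implies
$$\sum_b\lambda_bM_b=0,\qquad Q(\lambda\otimes u)=\mathbf 1\otimes u,\qquad \Sigma(\lambda\otimes u)=0 .$$
Hence $\lambda^\top y^a=0$, and (10) gives $\pi^a_by^a_b\ge-C/k$. The computation (18), for the exact solution and the single coordinate $b$, reads
$$\lambda_b\big(\|M_b\|^2+\operatorname{Tr}\Sigma_{bb}\big)=-\sum_a\gamma_a\mathbb E[\xi^a_by^a_b]\le\gamma_b\mathbb Ey^b_b+C\lesssim1+\|M_b\| .$$
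So $\|M_b\|$ and $\operatorname{Tr}\Sigma_{bb}$ are bounded, and $\sigma_b(Z^a)=O(1/k)$.

**Logits.** Each of $W^\top x$, $\bar W^\top x$, $Z'^a$ and $Z^a$ satisfies $\|\sigma_b\|_{L^2}\lesssim1/k$. For the first, use (10), (11), and the bound $\mathbb Ee^{C\|s_b\|^2}\lesssim1$, valid for $m\ge m_0$. By convexity,
$$|\operatorname{lse}z-\operatorname{lse}\tilde z|\le\sum_b(\sigma_b(z)+\sigma_b(\tilde z))\,|z_b-\tilde z_b| .$$
Therefore, by Theorem 4.1(a) and (21), the averages over $I$ of $\mathbb E|f_I(W^\top x)-f_I(\bar W^\top x)|$ and of $\mathbb E|f_I(Z'^a)-f_I(Z^a)|$ are at most $C(r,\kappa)\varepsilon$.

Lemma 4.2 with $\Delta=0$ and the chain rule give $[f_I]_j\le C(r,\kappa)$ for $j=1,2,3$. Theorem 4.1(b) and (5) then compare $\mathbb E[f_I(\bar W^\top x)\mid X]$ with $\mathbb Ef_I(Z'^a)$, with $L^1$ error at most $C(r,\kappa)m^{-1/2}$. ∎

### B.4 Proof of Theorem 4.9

Let $\tilde s=(s_b-\gamma_b\mu_b)_b$. Its covariance is block diagonal with blocks $\gamma_bC_b/m$. Since $\hat W$ is independent of $x_i$, Proposition 4.3 with $B=Q'$ and (16) give
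$$\mathbb E\langle Q'\tilde s,\zeta\rangle=\frac1m\sum_i\mathbb E\big\langle e_{a(i)}\otimes(x_i-\mu_{a(i)}),\,Q'(\bar W-\hat W)\big\rangle=-\frac1m\sum_a\gamma_ae_a^\top\tau_a(Q'^2)\,\mathbb E\xi'^a+O\Big(\frac k{\sqrt m}\Big).$$
By (20),
$$\mathbb E\|\zeta\|^2=\frac1m\sum_a\gamma_a\mathbb E[\xi'^{a\top}\tau_a(Q'^2)\xi'^a]+O\Big(\frac k{\sqrt m}\Big).$$
Also $\mathbb E\|Q'\tilde s\|^2=m^{-1}\sum_a\gamma_ae_a^\top\tau_a(Q'^2)e_a$. Expand the square, and use $\xi'^a+e_a=\pi'^a$ and $\mathbb E\|\pi'^a\|^2\lesssim1/k$:
$$\mathbb E\|\zeta-Q'\tilde s\|^2=\frac1m\sum_a\gamma_a\mathbb E[\pi'^{a\top}\tau_a(Q'^2)\pi'^a]+O\Big(\frac k{\sqrt m}\Big)\lesssim1+\frac k{\sqrt m}. \tag{22}$$

It remains to replace $Q'$ by $A=\operatorname{diag}(A_b)$. Let $A'$ be defined like $A$, with $\Pi'$ in place of $\Pi=(\mathbb E\pi^a_b)_{a,b}$. By Lemma 4.2, every block of $\Lambda+K'-A'^{-1}$ has norm $\lesssim1/k$. With Proposition 4.6, this gives $\|Q'-A'\|_F^2\lesssim k+p$.

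Put $h_b^2=\sum_a\gamma_a(\Pi_{ab}^{1/2}-\Pi_{ab}'^{1/2})^2$. The function $(s,t)\mapsto(s-t)\log(s/t)$ is jointly convex and at least $4(\sqrt s-\sqrt t)^2$. Jensen's inequality therefore gives $\sum_bh_b^2\le\mathcal D$.

By Cauchy–Schwarz, $\sum_a\gamma_a|\Pi_{ab}-\Pi'_{ab}|\lesssim h_b+h_b^2$. Since $A_b$ and $A_b'$ are bounded, $\|A_b-A_b'\|\lesssim h_b$. Hence, by (21),
$$\mathbb E\|(Q'-A)\tilde s\|^2\lesssim\frac{\|Q'-A\|_F^2}m\lesssim\frac{k+p+p\,\mathcal D}m\lesssim1+\frac k{\sqrt m}.$$
Combine this with (21), (22) and Theorem 4.1(a), and divide by $k$. ∎
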